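\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\e}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\bf A short proof of the Sch\"onlein--Helmke criterion\\ for uniform ensemble controllability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the following criterion. A continuous family of reachable linear systems, indexed by a finite union of compact intervals, is uniformly ensemble controllable if all eigenvalues are simple and different parameters have disjoint spectra. Sch\"onlein and Helmke stated this with the additional assumption of constant Hermite indices, which we do not need. The proof uses no canonical form and no decomposition into subsystems, and it quotes none of the approximation theorems of Runge, Walsh, Lavrentiev and Mergelyan. We also give a short proof of the bound of Sch\"onlein and Helmke on the number of parameters of a uniformly ensemble controllable real analytic family.
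\end{abstract}

\section{Introduction}

In ensemble control, one input has to steer all members of a parameter-dependent family of systems close to prescribed targets. For linear systems with one real parameter, the basic sufficient condition asks for pointwise reachability and for simple, pairwise disjoint spectra. Assuming also that the Hermite indices are constant, Helmke and Sch\"onlein \cite{HS} proved it for a compact parameter interval. The main theorem of Sch\"onlein and Helmke \cite[Theorem~2]{SH} extends it to finite unions of such intervals.

The proofs known to us consist of a structural reduction and an appeal to complex approximation theory. In \cite{HS,SH} one passes to the Hermite canonical form, treats its single-input blocks with Mergelyan's theorem, and then reassembles the blocks and the intervals. Dirr and Sch\"onlein \cite{DS} split the system by a continuous block diagonalization and join the pieces by approximation of Runge type. The recent single-input treatment of Sch\"onlein and Wirth \cite[Section~6]{SW} also rests on continuous diagonalization and classical approximation theorems. Miao, Cheng and Li \cite{MCL} view the reachable set as a module and need only a Stone--Weierstrass theorem, but they assume that this set is invariant under the adjoint of the system matrix.

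This paper shortens both parts. The structural part becomes one observation: every continuous scalar matrix $h(\theta)I$ is a uniform limit of polynomials in $A(\theta)$. A right inverse of the Kalman matrix then finishes the proof, for all inputs and all intervals at once. This is close in spirit to the module viewpoint of \cite{MCL}.

The analytic part is the density of the polynomials in the continuous functions on a finite union of disjoint arcs. For one arc this is due to Walsh \cite{Wa}, and in general it is a case of Lavrentiev's theorem \cite{La}. We prove it in about a page. Apart from integration theory and the existence of continuous logarithms on intervals and on the plane, we use only the theorems of Tietze, Hahn--Banach, Riesz and Stone--Weierstrass. The closest earlier argument is Carleson's proof of Mergelyan's theorem \cite{Ca}. From it we take the duality method, which goes back to Bishop \cite{Bi}, and the idea of integrating over the radii of circles that meet the complement. Carleson goes on through logarithmic potentials, harmonic approximation and harmonic measure. We replace these steps by a single estimate for the test function $(z-w)^{-1/2}$. We know of no earlier source for this shortcut. Novelty is claimed only for the proof, not for the statements.

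\section{Polynomial description of the reachable states}

Let $\PP\subset\R^d$ be compact, and let $A\in C(\PP,\R^{n\times n})$ and $B=(b_1\,\cdots\,b_m)\in C(\PP,\R^{n\times m})$. All function spaces carry the supremum norm. We study the ensembles
\[
\tfrac{\partial}{\partial t}x(t,\theta)=A(\theta)x(t,\theta)+B(\theta)u(t)
\qquad\text{and}\qquad
x_{t+1}(\theta)=A(\theta)x_t(\theta)+B(\theta)u_t ,
\]
started at zero. An input $u\in L^1([0,T],\R^m)$, respectively $u_0,\dots,u_{T-1}\in\R^m$, produces the state
\begin{equation}\label{eq:states}
\int_0^T e^{(T-s)A}Bu(s)\dd s,
\qquad\text{respectively}\qquad
\sum_{k=0}^{T-1}A^kBu_{T-1-k},
\end{equation}
which is a continuous function of $\theta$. The ensemble is \emph{uniformly ensemble controllable} if these states, for all $T$ and $u$, are dense in $C(\PP,\R^n)$. Put
\[
L=\operatorname{span}_{\R}\{A^kb_j \mid k\ge0,\ 1\le j\le m\}\subset C(\PP,\R^n).
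\]
The following fact is standard, cf.\ \cite{Tr}.

\begin{lemma}\label{lem:span}
If $L$ is dense, then both ensembles are uniformly ensemble controllable. In continuous time, $T>0$ can be fixed arbitrarily.
\end{lemma}

\begin{proof}
In discrete time, $L$ is exactly the set of states \eqref{eq:states}. In continuous time, let $V$ be the closure of the space of states at time $T$. Piecewise constant inputs produce the averages $\delta^{-1}\int_t^{t+\delta}e^{sA}b_j\dd s$ for $0\le t<t+\delta\le T$. Hence the smooth curve $t\mapsto e^{tA}b_j$, $0\le t<T$, lies in $V$, and so do its derivatives $A^kb_j$ at $t=0$.
\end{proof}

\section{Polynomial approximation on unions of arcs}\label{sec:arcs}

In this section $K\subset\C$ is homeomorphic to a finite union of disjoint compact intervals. No smoothness is assumed, and $K$ may have positive area. We use only two properties of $K$:
\begin{enumerate}
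\item[(K1)] Every continuous function $K\to\C\setminus\{0\}$ has a continuous logarithm.
\item[(K2)] $K$ contains no circle.
\end{enumerate}
The first holds because it holds on an interval, and the second because a circle admits no continuous injection into $\R$.

Let $R$ be the closure of the complex polynomials in $C(K,\C)$. It is a closed algebra, so $e^g\in R$ whenever $g\in R$. The next proof combines Runge's pole shifting with the argument behind Eilenberg's separation criterion \cite{Ei}.

\begin{lemma}\label{lem:log}
For every $w\in\C\setminus K$ there is $g\in R$ with $e^{g(z)}=z-w$ on $K$.
\end{lemma}

\begin{proof}
Let $\Omega$ be the set of those $w\in\C\setminus K$ for which such a $g$ exists. We apply the power series of the logarithm to the second factors in
\[
z-w=-w\Bigl(1-\frac zw\Bigr)
\qquad\text{and}\qquad
z-w'=(z-w)\Bigl(1-\frac{w'-w}{z-w}\Bigr).
\]
The first identity shows that $\Omega$ contains all $w$ of large modulus. If $w\in\Omega$, then $(z-w)^{-1}=e^{-g}\in R$, so the second shows that $\Omega$ contains all $w'$ with $|w'-w|<\operatorname{dist}(w,K)$. Thus $\Omega$ is open and relatively closed in $\C\setminus K$, and $U=\C\setminus(K\cup\Omega)$ is open and bounded.

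Suppose that $w\in U$. By (K1) and Tietze's theorem there is a continuous $h\colon\C\to\C$ with $e^{h(z)}=z-w$ on $K$. Define $F(z)=e^{h(z)}$ on $K\cup U$ and $F(z)=z-w$ on $K\cup\Omega$. These two closed sets cover $\C$ and meet in $K$. So $F$ is continuous and has no zeros on $\C$, and therefore it has a continuous logarithm. But on a large circle around $w$ we have $F(z)=z-w$, which has no continuous logarithm there. Hence $U$ is empty.
\end{proof}

\begin{proposition}[Walsh, Lavrentiev]\label{prop:dense}
$R=C(K,\C)$.
\end{proposition}

\begin{proof}
By the Stone--Weierstrass theorem it suffices to show that $\bar z\in R$. By the Hahn--Banach and Riesz theorems, this means that $\int\bar z\dd\mu=0$ for every complex Borel measure $\mu$ on $K$ that annihilates $R$.

Since $|z|^{-5/4}$ is locally integrable in the plane, Tonelli's theorem gives
\begin{equation}\label{eq:finite}
\int_K|z-a|^{-5/4}\dd|\mu|(z)<\infty
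\end{equation}
for almost every $a\in\C$. For such an $a$, the measure $\mathrm{d}\nu=\mathrm{d}\mu/(z-a)$ is finite. We claim that its total mass
\[
c(a)=\int_K\frac{\mathrm{d}\mu(z)}{z-a}
\]
is zero. If $a\notin K$, this holds because $(z-a)^{-1}\in R$ by Lemma~\ref{lem:log}. So let $a\in K$. If $f$ is a polynomial, then so is $(f(z)-f(a))/(z-a)$, and therefore
\begin{equation}\label{eq:rep}
c(a)f(a)=\int_K f\dd\nu .
\end{equation}
By uniform convergence, \eqref{eq:rep} holds for all $f\in R$.

Let $r>0$. By (K2) there is $w\notin K$ with $|w-a|=r$. Take $g$ from Lemma~\ref{lem:log} and put $f=e^{-g/2}\in R$, so that $|f(z)|=|z-w|^{-1/2}$. Since $|z-w|\ge\bigl||z-a|-r\bigr|$, identity \eqref{eq:rep} yields
\[
|c(a)|\,r^{-1/2}\le\int_K\bigl||z-a|-r\bigr|^{-1/2}\dd|\nu|(z).
\]
The point $w$ no longer appears. Multiply by $r^{-3/4}$, integrate over $r>0$, interchange the integrals and substitute $r=|z-a|\,t$. The result is
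\[
|c(a)|\int_0^\infty\frac{\mathrm{d}r}{r^{5/4}}
\;\le\;
\int_0^\infty\frac{\mathrm{d}t}{t^{3/4}\,|1-t|^{1/2}}\;\cdot\int_K\frac{\mathrm{d}|\mu|(z)}{|z-a|^{5/4}} .
\]
The integral in $t$ converges, so the right-hand side is finite by \eqref{eq:finite}. The integral on the left diverges. Hence $c(a)=0$, as claimed.

Finally, let $D\supset K$ be an open disc centred at $0$. By the geometric series, the mean of $a\mapsto(z-a)^{-1}$ over the circle $|a|=\rho$ is $1/z$ for $\rho<|z|$ and $0$ for $\rho>|z|$. Writing $\mathrm{d}^2a$ for area measure, we get $\int_D(z-a)^{-1}\dd^2a=\pi\bar z$ for $z\in D$. Fubini's theorem now gives
\[
\pi\int_K\bar z\dd\mu(z)=\int_D c(a)\dd^2a=0. \qedhere
\]
\end{proof}

\section{Conditions for uniform ensemble controllability}

We can now prove \cite[Theorem~2]{SH}, without its assumption on the Hermite indices.

\begin{theorem}\label{thm:main}
Let $\PP\subset\R$ be a finite union of disjoint compact intervals, and let $A$ and $B$ be continuous on $\PP$. Assume that
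\begin{enumerate}
\item[(a)] $(A(\theta),B(\theta))$ is reachable for every $\theta\in\PP$;
\item[(b)] $A(\theta)$ and $A(\theta')$ have no common eigenvalue if $\theta\ne\theta'$;
\item[(c)] every $A(\theta)$ has $n$ distinct eigenvalues.
\end{enumerate}
Then the ensemble is uniformly ensemble controllable, both in discrete and in continuous time. In continuous time, $T>0$ can be fixed arbitrarily.
\end{theorem}

\begin{proof}
By (c), the eigenvalues can be numbered continuously near each parameter, and along an interval these local numberings can be matched one after another. This gives continuous eigenvalues $\lambda_1,\dots,\lambda_n\colon\PP\to\C$. By (b) and (c), the map $(\theta,i)\mapsto\lambda_i(\theta)$ is injective on the compact space $\PP\times\{1,\dots,n\}$. It is therefore a homeomorphism onto its image $K$, and Section~\ref{sec:arcs} applies to $K$.

Let $h\in C(\PP,\R)$. The function $\lambda_i(\theta)\mapsto h(\theta)$ is well defined and continuous on $K$. By Proposition~\ref{prop:dense} it is the uniform limit of polynomials $p_N$. Lagrange interpolation at the eigenvalues gives
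\[
p_N(A)-hI=\sum_{i=1}^n\bigl(p_N(\lambda_i)-h\bigr)\prod_{l\ne i}\frac{A-\lambda_lI}{\lambda_i-\lambda_l}.
\]
The products are continuous on $\PP$, hence bounded, so $p_N(A)\to hI$ uniformly. As $A$ and $h$ are real, this remains true when the coefficients of $p_N$ are replaced by their real parts. Then $p_N(A)A^kb_j\in L$, and we conclude that
\begin{equation}\label{eq:module}
h\,A^kb_j\in\overline L\qquad\text{for all } h\in C(\PP,\R),\ k\ge0,\ 1\le j\le m .
\end{equation}

By (a), the Kalman matrix $M=(B\ \ AB\ \cdots\ A^{n-1}B)$ has rank $n$ everywhere. So every $x^*\in C(\PP,\R^n)$ can be written as
\[
x^*=Mv,\qquad v=M^\top(MM^\top)^{-1}x^*\in C(\PP,\R^{nm}).
\]
This expresses $x^*$ as a sum of $nm$ functions of the form \eqref{eq:module}. Hence $L$ is dense, and Lemma~\ref{lem:span} applies.
\end{proof}

\begin{remark}
Every proof of Theorem~\ref{thm:main} has to prove or quote a result at least as strong as Walsh's theorem, even for $n=2$ and $m=1$. Indeed, translate a given arc into the open upper half plane and parametrize it injectively by $\gamma=\alpha+i\beta$. The pair
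\[
A=\begin{pmatrix}\alpha&-\beta\\ \beta&\alpha\end{pmatrix},\qquad b=\begin{pmatrix}1\\0\end{pmatrix}
\]
satisfies (a)--(c) and has constant Hermite index. Under the identification $\R^2=\C$ we have $p(A)b=p(\gamma)$ for real polynomials $p$. So the theorem implies that the polynomials are dense in the continuous functions on the arc.
\end{remark}

For completeness we also treat the restriction on the number of parameters in \cite[Theorem~4]{SH}. It says that a uniformly ensemble controllable real analytic family, on a parameter set $\PP\subset\R^d$ that is the closure of its interior, has $d\le2$, and has $d=1$ if an eigenvalue branch stays in a real line through the origin. Both assertions are contained in the next result, whose proof again avoids the Hermite form. For real analytic families, Chen \cite{Ch} has proved the stronger theorem that $d=2$ is impossible as well. We do not reprove that.

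\begin{theorem}\label{thm:dim}
Let $\PP\subset\R^d$ be compact, and let the ensemble be uniformly ensemble controllable in discrete or in continuous time. Suppose that $A$ is of class $C^1$ on a nonempty open subset $O$ of $\R^d$ with $O\subset\PP$. If $S$ is a real subspace of $\C$ that contains an eigenvalue of $A(\theta)$ for every $\theta\in O$, then $d\le\dim_\R S$. In particular, $d\le2$.
\end{theorem}

\begin{proof}
We first recall why no $\lambda$ is an eigenvalue for $m+1$ distinct parameters $\theta_0,\dots,\theta_m$, cf.\ \cite[Lemma~1]{HS}. Otherwise choose rows $y_i\neq0$ with $y_iA(\theta_i)=\lambda y_i$, and a nontrivial relation $\sum_i c_iy_iB(\theta_i)=0$ in $\C^m$. The continuous map $x\mapsto\sum_i c_iy_ix(\theta_i)$ vanishes on all states \eqref{eq:states}, but not on all of $C(\PP,\R^n)$. This contradicts density.

Choose a point of $O$ where the number of distinct eigenvalues is maximal. On a small ball around it no eigenvalue can split, so the distinct eigenvalues are continuous functions $\lambda_i$ with constant multiplicities $n_i$. Each $\lambda_i$ is a simple zero of the $(n_i-1)$st derivative of the characteristic polynomial, hence of class $C^1$ by the implicit function theorem. The finitely many relatively closed sets $\lambda_i^{-1}(S)$ cover the ball, so one of them contains a nonempty open set $W$.

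Let $r\le\dim_\R S$ be the maximal rank of the derivative of $\lambda_i\colon W\to S$. Near a point where it is attained, the level sets of $\lambda_i$ are manifolds of dimension $d-r$, by the constant rank theorem. They have at most $m$ points, so $d=r$.
\end{proof}

\section{Conclusions}

On a finite union of compact intervals, the hypotheses of the Sch\"onlein--Helmke criterion play separate roles. Simple and disjoint spectra make every continuous scalar function of the parameter a uniform limit of polynomials in $A$. Pointwise reachability then supplies every target, and the Hermite indices are not involved. The approximation theorem behind the first step follows from one estimate for $(z-w)^{-1/2}$. Since that argument works by duality, it gives no bound on the length or the size of the inputs.

\end{document}
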